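# THREE SAMPLING THRESHOLDS FOR WELL-CLUSTERED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several fast versions of spectral clustering work with a random set of landmark vertices. We determine how many landmarks, drawn proportionally to degree, are needed on a graph with $k$ almost-balanced clusters and a constant gap. Let $\gamma=\sqrt{1-\lambda_k/\lambda_{k+1}}$. A relative-error Nyström approximation of the random walk needs $\Theta(k\log k)$ landmarks. Keeping every vector of the bottom eigenspace from shrinking needs $\Theta(k^{2-\gamma})$, and preserving all norms in that eigenspace needs $\Theta(k^{1/\gamma})$. These worst-case bounds are tight up to constant factors, do not depend on the number of vertices, and require no coherence assumption. The last two come from a sharp power law for the leverage scores of the spectral embedding. We also show that Nyström spectral clustering retains the classical approximation guarantee with $O(k\log\min\{k,\Upsilon\})$ landmarks under gap $\Upsilon$, where the previous bound was $O(k^2)$.

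## 1 INTRODUCTION

Spectral clustering partitions a graph $G$ using the embedding $F:V\to\mathbb R^k$ given by the bottom $k$ eigenvectors of its Laplacian. To avoid computing these eigenvectors, the SCNM algorithm of Anonymous (2026) proceeds in two steps:

1. Sample $\ell$ landmark vertices, and compute the corresponding columns of a power of the lazy random walk matrix.
2. Form the Nyström approximation from these columns, and run $k$-means on its top eigenvectors.

The analysis of SCNM has an unusual feature. Sampling guarantees for an eigenspace normally require probabilities that dominate its leverage scores. SCNM only uses that its probabilities dominate the degree distribution. This distribution matches the leverage scores of the *cluster indicators*, and it can be arbitrarily far from those of the eigenvectors. The analysis succeeds because the two subspaces are close, but it takes $\ell=O(k^2)$ landmarks where true leverage scores would take $O(k\log k)$. This suggests the following question:

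*What does it cost to sample for the clusters instead of sampling for the eigenvectors?*

We show that the answer depends on what the sample is asked to do. The Nyström approximation loses only a constant factor. Stability of the sampled eigenvectors, on which the analysis of SCNM rests, loses a power of $k$. A subspace embedding loses a larger power. We determine both exponents exactly (see Theorem 3.1). For example, when $\lambda_k/\lambda_{k+1}=3/4$, the three tasks need $\Theta(k\log k)$, $\Theta(k^{3/2})$ and $\Theta(k^2)$ landmarks.

### 1.1 Related Work

The gap $\Upsilon$ was introduced by Peng et al. (2017). Macgregor & Sun (2022) prove that spectral clustering misclassifies volume $O(\mathrm{vol}(G)/\Upsilon)$ when the clusters are almost balanced and $\Upsilon$ exceeds a constant. Anonymous (2026) obtains this guarantee from $O(k^2)$ landmarks. We take from that paper the idea of testing the sampled eigenvectors against cluster indicators.

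A second line of work bounds the sample size by the coherence. Gittens (2011) for the Nyström method, and Puy et al. (2018) for subspace embeddings, use $O(\max_x\|F(x)\|^2\log k)$ samples in our normalization. Compressive spectral clustering (Tremblay et al., 2016) builds on the latter bound, which is $O(k\log k)$ for equal disconnected clusters. Under a constant gap, however, the coherence is not bounded by any function of $k$, and we show that $O(k\log k)$ samples need not give an embedding.

The closest structural result is due to Gluch et al. (2021). For regular graphs made of $\varphi$-expanders with outer conductance $\epsilon\ll\varphi^2$, they bound moments of order $\Theta(\varphi^2/\epsilon)$ of the eigenvectors. This leads to $\mathrm{poly}(k,\log n)\,n^{O(\epsilon/\varphi^2)}$ landmarks, a count also used by Shen et al. (2026). Our tail bound has the exact exponent and the optimal dependence on $k$. Kapralov et al. (2026) avoid the landmark Gram matrix altogether. They classify vertices against roughly $k$ representatives in sublinear time, with error $(\epsilon/\varphi^2)^{\Omega(1)}$.

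Our proofs borrow several tools. The tail bound uses the Stroock–Varopoulos inequality (Varopoulos, 1985), and its square root is the one familiar from Agmon-type decay estimates (Li & Wang, 2001). The Nyström bound uses the Kaczmarz method with a mismatched adjoint (Lorenz et al., 2018) as a proof device, in the spirit of the golfing scheme of Gross (2011). The distinction between one-sided and two-sided embeddings is emphasized by Camaño et al. (2025).

## 2 PRELIMINARIES

### 2.1 Notation

Let $G$ be an undirected graph on a set $V$ of $n$ vertices, with nonnegative weights $w$ and positive degrees $d(x)=\sum_yw(x,y)$. Self-loops are allowed. Let $\mathrm{vol}(T)=\sum_{x\in T}d(x)$ and $\pi(x)=d(x)/\mathrm{vol}(G)$. We write $\pi[\cdot]$ for averages under $\pi$, and equip functions on $V$ with the inner product $\langle f,g\rangle=\pi[fg]$. For vectors in $\mathbb R^k$ and for matrices, $\|\cdot\|$ is the Euclidean and the spectral norm.

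The Laplacian $L=I-D^{-1}A$ is conjugate to the normalized Laplacian by $D^{1/2}$. It has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$, orthonormal eigenfunctions $f_1,\dots,f_n$, and Dirichlet form
$$\mathcal E(f,g)=\langle Lf,g\rangle=\frac1{\mathrm{vol}(G)}\sum_{\{x,y\}}w(x,y)(f(x)-f(y))(g(x)-g(y)).$$
For vector-valued functions, $\mathcal E$ is summed over coordinates.

Let $F=(f_1,\dots,f_k)^\top$, so that $\pi[FF^\top]=I$, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. Let $P$ be the orthogonal projection onto $\mathcal F=\mathrm{span}(f_1,\dots,f_k)$, and let $P_\perp=I-P$.

### 2.2 Spectral Clustering

Let $2\le k<n$ and $\Upsilon>2$. We say that $G$ has *$k$ almost-balanced clusters with gap $\Upsilon$* if $\lambda_{k+1}>0$ and some partition $S_1,\dots,S_k$ of $V$ satisfies
$$\frac1{2k}\le\pi(S_i)\le\frac2k,\qquad\frac{w(S_i,V\setminus S_i)}{\mathrm{vol}(S_i)}\le\frac{\lambda_{k+1}}\Upsilon\qquad(i\in[k]).$$
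Define $H(x)=e_i/\sqrt{\pi(S_i)}$ for $x\in S_i$. Then $\pi[HH^\top]=I$ and $\|H(x)\|^2\le2k$. Applying $(a-b)^2\le2a^2+2b^2$ to the edges between clusters gives
$$\mathcal E(z^\top H,z^\top H)\le2\sum_iz_i^2\,\frac{w(S_i,V\setminus S_i)}{\mathrm{vol}(S_i)}\le\frac{2\lambda_{k+1}}\Upsilon\|z\|^2.\tag{1}$$
Hence $\lambda_k/\lambda_{k+1}\le2/\Upsilon$.

For $0<\theta\le2/\Upsilon$, let $\mathcal G_k(\Upsilon,\theta)$ be the class of such graphs with $\lambda_k/\lambda_{k+1}\le\theta$. The choice $\theta=2/\Upsilon$ adds no assumption. Throughout,
$$\gamma=\sqrt{1-\theta},\qquad\alpha=1-\gamma,\qquad\sigma=\sqrt{1-2/\Upsilon}.$$

### 2.3 Landmark Sampling

The landmarks $x_1,\dots,x_\ell$ are independent samples from $\pi$, and $\mathbb E$ is the expectation over them. For $Z:V\to\mathbb R^{k\times k}$, define
$$\Sigma=\frac1\ell\sum_{i=1}^\ell F(x_i)F(x_i)^\top,\qquad\mathrm{dev}(Z)=\mathbb E\Big\|\frac1\ell\sum_{i=1}^\ell Z(x_i)-\pi[Z]\Big\|.$$

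**Lemma 2.1** (Intrinsic matrix Bernstein; Tropp, 2015, Section 7.3)**.** *Let $X$ be a sum of independent centred random matrices of norm at most $b$. Let $V_1\succeq\mathbb EXX^\top$, $V_2\succeq\mathbb EX^\top X$, $v=\max_i\|V_i\|$ and $d=(\mathrm{tr}V_1+\mathrm{tr}V_2)/v$. Then $\mathbb E\|X\|=O\big(\sqrt{v\log(1+d)}+b\log(1+d)\big)$.*

We use this as follows. Suppose that $\max_x\|Z(x)\|$, $\|\pi[ZZ^\top]\|$ and $\|\pi[Z^\top Z]\|$ are at most $y$, and that $\pi[\|Z\|_F^2]\le dy$. Taking $V_1=(\pi[ZZ^\top]+ye_1e_1^\top)/\ell$, and $V_2$ likewise, gives
$$\mathrm{dev}(Z)=O\Big(\log(2+d)\big(\sqrt{y/\ell}+y/\ell\big)\Big).\tag{2}$$

### 2.4 The Nyström Method

For an integer $t\ge1$, let $S=(I-L/2)^t$. Its eigenvalues are $\mu_j=(1-\lambda_j/2)^t$, and we write $\mu_{>k}=\sum_{j>k}\mu_j$. Let $\mathcal V$ be the space of functions supported on the landmarks, and let $\mathsf P$ be the orthogonal projection onto $S^{1/2}\mathcal V$. The Nyström approximation is $\tilde S=S^{1/2}\mathsf PS^{1/2}$. After conjugation by $D^{1/2}$, this is the usual matrix $CW^\dagger C^\top$. By definition,
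$$\langle g,(S-\tilde S)g\rangle=\min_{v\in\mathcal V}\|S^{1/2}(g-v)\|^2\ge0.\tag{3}$$

## 3 RESULTS

Our main result identifies the three thresholds. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\Upsilon,\theta,\varepsilon$, and may change from line to line.

**Theorem 3.1** (Main Result)**.** *Fix $\Upsilon>2$, $0<\theta\le2/\Upsilon$ and $0<\varepsilon<1/2$. For every $G\in\mathcal G_k(\Upsilon,\theta)$ and $t\ge1$, each of the following holds with probability at least $1-\varepsilon$.*

1. *(Nyström approximation) If $\ell\ge Ck\log k$, then $\mathrm{tr}(S-\tilde S)\le(1+\varepsilon)\mu_{>k}$ and $\|S-\tilde S\|\le\mu_{k+1}+\varepsilon\mu_{>k}$.*
2. *(Stability) If $\ell\ge Ck^{2-\gamma}$, then $\Sigma\succeq(1-\varepsilon)I$.*
3. *(Subspace embedding) If $\ell\ge Ck^{1/\gamma}$, then $\|\Sigma-I\|\le\varepsilon$.*

*If $\theta<2/\Upsilon$, all three orders are optimal. That is, for each item, every large $k$, and every $\ell$ at most $c$ times the stated order, the conclusion fails with probability at least $1-\varepsilon$ for some $G\in\mathcal G_k(\Upsilon,\theta)$ and some $t$.*

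Letting $\theta$ increase to $2/\Upsilon$ shows that, under the gap assumption alone, the optimal exponents in items 2 and 3 are $2-\sqrt{1-2/\Upsilon}$ and $1/\sqrt{1-2/\Upsilon}$.

### 3.1 Description of the Algorithm

We also analyze SCNM with degree sampling:

1. Draw $\ell$ landmarks from $\pi$, and compute their columns of $S$.
2. Compute the top $k$ orthonormal eigenfunctions $\tilde F=(\tilde f_1,\dots,\tilde f_k)^\top$ of $\tilde S$, breaking ties arbitrarily.
3. Run an APT-approximate $k$-means algorithm on the points $\tilde F(x)$ with weights $\pi(x)$, and return its partition $A_1,\dots,A_k$.

**Theorem 3.2.** *There is a universal constant $C$ with the following property. Let $G$ have $k$ almost-balanced clusters with gap $\Upsilon\ge3$. If $\ell\ge Ck\log\min\{k,\Upsilon\}$ and $t\ge C\log(n\Upsilon)/\lambda_{k+1}$, then with probability at least $0.9$, after relabelling,*
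$$\sum_{i=1}^k\mathrm{vol}(A_i\triangle S_i)\le C\cdot\mathrm{APT}\cdot\mathrm{vol}(G)/\Upsilon.$$

### 3.2 Further Discussion

Between $k\log k$ and $k^{2-\gamma}$ landmarks, the Nyström approximation is accurate although $\Sigma$ can be nearly singular. An analysis that first proves $\Sigma\succeq cI$ therefore cannot reach the optimal number of landmarks.

The original SCNM distribution dominates $\pi/12$, so a sample from it contains a sample from $\pi$ of proportional size. Our proofs of item 1 and Theorem 3.2 are unaffected by extra landmarks, so both results apply to that distribution too.

The embedding is computed in $O(\ell tm+n\ell^2+\ell^3)$ time on a graph with $m$ edges (Anonymous, 2026). For fixed $\Upsilon$, Theorem 3.2 reduces this from $O(k^2tm+k^4n+k^6)$ to $O(ktm+k^2n)$. The factor $1/\lambda_{k+1}$ in our depth $t$ is also implicit in Equation (11) of that paper. Methods that start from dense random vectors (Macgregor, 2023) can use fewer vectors, and our lower bounds do not apply to them.

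## 4 ANALYSIS

This section derives both theorems from five lemmas, which are proved in Appendix A.

### 4.1 Analyzing $F$ with respect to $H$

Although $F$ can be very large at some vertices, diffusing the cluster indicators produces a bounded substitute for it.

**Lemma 4.1** (Bounded substitute)**.** *For every $r\ge1$ there is $B_r=F+Y_r:V\to\mathbb R^k$ with*
$$\pi[Y_rF^\top]=0,\qquad\|\pi[Y_rY_r^\top]\|\le\sigma^{-2}r^{-2(1-\theta)},\qquad\max_x\|B_r(x)\|^2\le2\sigma^{-2}r^{2\theta}k.$$

In particular, for every $\nu\in(0,1/2]$ there are $\kappa=\kappa(\nu,\Upsilon,\theta)\ge1$ and $B=F+Y$ with
$$\pi[BF^\top]=I,\qquad\|\pi[YY^\top]\|\le\nu,\qquad\pi[BB^\top]\preceq(1+\nu)I,\qquad\|B(x)\|^2\le\kappa k.\tag{4}$$

The next lemma is the source of both exponents.

**Lemma 4.2** (Power law for leverage scores)**.** *For every $y>0$,*
$$\pi\big[\|F\|^2\,\mathbf 1_{\|F\|^2>y}\big]\le Cy\,(k/y)^{1/\alpha}.$$
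*Consequently, $\pi(\|F\|^2>sk)\le Cs^{-1/\alpha}$ for all $s>0$.*

Applying (2) separately at each scale of $\|F\|$ gives the following bounds, with no logarithmic loss.

**Lemma 4.3.** *Let $B$ satisfy (4). With $C$ also depending on $\nu$,*
$$\mathrm{dev}(BF^\top)+\mathrm{dev}(BB^\top)\le C\sqrt{k^{2-\gamma}/\ell}\quad\text{if }\ell\ge k^{2-\gamma},$$
$$\mathrm{dev}(FF^\top)\le C\sqrt{k/\ell^\gamma}\quad\text{if }\ell\ge k^{1/\gamma}.$$

*Proof of items 2 and 3.* Item 3 follows from the second bound and Markov's inequality.

For item 2, take $\nu=\varepsilon/4$. With probability at least $1-\varepsilon$, the sample averages of $BF^\top$ and $BB^\top$ are both within $\nu$ of their means. For every unit vector $z$, Cauchy–Schwarz then gives
$$(1-\nu)^2\le\Big(\frac1\ell\sum_i z^\top B(x_i)\,F(x_i)^\top z\Big)^2\le(1+2\nu)\,z^\top\Sigma z.$$
Hence $z^\top\Sigma z\ge1-4\nu=1-\varepsilon$. □

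### 4.2 Bounding the Nyström Error

By (3), it suffices to exhibit one good linear way of using the landmarks. Take $B$ as in (4), and let $\eta=\nu/(\kappa k)$. For a function $g$, define $\mathcal Ag=z_\ell\in\mathbb R^k$ by
$$z_0=0,\qquad z_i=z_{i-1}+\eta B(x_i)\big(g(x_i)-F(x_i)^\top z_{i-1}\big).$$
The map $\mathcal A$ is linear and reads $g$ only at the landmarks, so its adjoint $\mathcal A^*$ takes values in $\mathcal V$. It is used only in the analysis.

**Lemma 4.4.** *For fixed $z\in\mathbb R^k$ and $b\perp\mathcal F$,*
$$\mathbb E\|\mathcal A(z^\top F+b)-z\|^2\le e^{-\eta\ell}\|z\|^2+3\nu\|b\|^2.$$

Let $Q=[\mathcal Af_1,\dots,\mathcal Af_k]$ and $\Xi=\sum_{j>k}\mu_j\|\mathcal Af_j\|^2$. The lemma gives
$$\mathbb E\|I-Q\|_F^2\le ke^{-\eta\ell},\qquad\mathbb E\,\Xi\le3\nu\mu_{>k}.\tag{5}$$

*Proof of item 1.* Take $\nu=\varepsilon^2/24$ and $\ell\ge\eta^{-1}\ln(8k/\varepsilon)$. By (5), with probability at least $1-\varepsilon$ we have $\|I-Q\|\le1/2$ and $4\Xi\le\varepsilon\mu_{>k}$.

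Define $Jg=F^\top Q^{-1}\mathcal Ag\in\mathcal F$. Then $Jf_j=f_j$ for $j\le k$, and $\|Jg\|\le2\|\mathcal Ag\|$. Choosing $v=J^*g\in\mathcal V$ in (3) gives
$$\langle g,(S-\tilde S)g\rangle\le\sum_{j>k}\mu_j\langle g,f_j-Jf_j\rangle^2.$$
The form on the right has the same nonzero eigenvalues as the Gram matrix
$$\Big(\sqrt{\mu_i\mu_j}\,\big(\mathbf 1_{i=j}+\langle Jf_i,Jf_j\rangle\big)\Big)_{i,j>k}.$$
This matrix is $\mathrm{diag}(\mu_j)_{j>k}$ plus a positive semidefinite matrix of trace at most $4\Xi$. Both bounds follow. □

### 4.3 Bounding the Total Volume of Misclassified Vertices

*Proof of Theorem 3.2.* Since $G\in\mathcal G_k(3,2/3)$, we may take $\nu=1/2$ with $\kappa$ universal. We have $\mu_{k+1}/\mu_k\le e^{-t\lambda_{k+1}/6}$, so the choice of $t$ ensures $\mu_{>k}\le\mu_k/(120\Upsilon)$.

Let $d$ be the number of singular values of $I-Q$ that exceed $1/2$. By (5), $\mathbb Ed\le4ke^{-\eta\ell}$. As $d$ is an integer, $\mathbb P(d>k/\Upsilon)\le4\min\{k,\Upsilon\}e^{-\eta\ell}\le0.05$. Also $\mathbb P(\Xi>\mu_k/4)\le0.05$. Assume from now on that $d\le k/\Upsilon$ and $\Xi\le\mu_k/4$.

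*1. Most of the top eigenvalues of $\tilde S$ are large.* There is a subspace of dimension $k-d$ on which $\|Q^\top z\|\ge\|z\|/2$. For nonzero $z$ in it, let $v=\mathcal A^*z$. Then
$$a:=\sum_{j\le k}\mu_j\langle v,f_j\rangle^2\ge\frac{\mu_k}4\|z\|^2\ge\Xi\|z\|^2\ge\sum_{j>k}\mu_j\langle v,f_j\rangle^2.$$
So $g=S^{1/2}v$ is nonzero, lies in the range of $\mathsf P$, and satisfies $\langle g,Sg\rangle\ge\mu_ka\ge\mu_k\|g\|^2/2$. The operators $\tilde S$ and $\mathsf PS\mathsf P$ have the same eigenvalues $\tilde\mu_1\ge\tilde\mu_2\ge\cdots$. Hence $\tilde\mu_{k-d}\ge\mu_k/2$.

*2. The embedding is close to $H$.* Since $\tilde S\preceq S$, we have $\sum_j\tilde\mu_j\|P_\perp\tilde f_j\|^2=\mathrm{tr}(P_\perp\tilde S)\le\mu_{>k}$. Therefore
$$\sum_{j\le k}\|P_\perp\tilde f_j\|^2\le d+2\mu_{>k}/\mu_k\le2k/\Upsilon.$$
Also $\sum_i\|P_\perp H_i\|^2\le\sum_i\mathcal E(H_i,H_i)/\lambda_{k+1}\le k/\Upsilon$.

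For an orthonormal $k$-tuple of functions $X$, let $s_i\in[0,1]$ be the singular values of $\pi[XF^\top]$. Minimizing over orthogonal matrices gives
$$\min_O\pi[\|OX-F\|^2]=2\sum_i(1-s_i)\le2\sum_i(1-s_i^2)=2\sum_j\|P_\perp X_j\|^2.$$
Applying this to $\tilde F$ and $H$ yields an orthogonal $O$ with $\pi[\|\tilde F-OH\|^2]\le12k/\Upsilon$.

*3. Rounding.* The map $OH$ takes $k$ values, at mutual distance at least $\sqrt k$. If $\mathsf c(x)$ is the centre assigned to $x$, it follows that $\pi[\|\mathsf c-OH\|^2]\le48\,\mathrm{APT}\,k/\Upsilon$. Call $x$ bad if $\|\mathsf c(x)-OH(x)\|\ge\sqrt k/2$. The bad vertices have measure $b\le192\,\mathrm{APT}/\Upsilon$.

Say that a centre serves $S_i$ if it is at distance less than $\sqrt k/2$ from the value of $OH$ on $S_i$. Each centre serves at most one cluster. An unserved cluster is entirely bad, so there are at most $2kb$ of them. At most as many clusters are served more than once, and these have total measure at most $4b$. Match every remaining cluster to its unique centre, and complete the matching arbitrarily. The misclassified vertices have measure at most $5b$. □

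### 4.4 Lower Bounds

In the hard graphs, all but one or two clusters carry a path whose degrees decrease geometrically. Eigenfunctions grow along these paths, and the paths end at distinct vertices of one central cluster. Let $K=2\lfloor(k-1)/2\rfloor$, and group $[K]$ into pairs $\{j,j'\}$.

**Lemma 4.5** (Hard graphs)**.** *Let $\theta<2/\Upsilon$, and let $\delta>0$ satisfy $\delta\le\theta/2$ and $\theta/2+2\delta\le1/\Upsilon$. For all large $k$ and all $R\ge K$, there are $G\in\mathcal G_k(\Upsilon,\theta)$, a cluster $S_0=\{a_1,\dots,a_K\}$ with indicator $\chi$, and functions $\varphi_1,\dots,\varphi_K\in\mathcal F$ with the following properties, where $c,C$ depend only on $\theta$.*

1. *$\|P_\perp\chi\|^2\le\delta\pi(S_0)$, and $\pi$ is uniform on $S_0$.*
2. *$\varphi_{j'}=-\varphi_j$, $\langle\varphi_j,\chi\rangle=0$ and $\|\varphi_j\|^2\le C/(kR^\alpha)$.*
3. *$\varphi_j(a_j)$ does not depend on $j$, and is at least $c\delta$ if $R=K$.*
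4. *$\pi(\|F\|^2\ge ckR^\alpha)\ge c\delta/R$.*

Property 4 shows that the exponent in Lemma 4.2 is sharp, and that the coherence is unbounded on $\mathcal G_k(\Upsilon,\theta)$.

*Optimality of item 1.* Take $k$ disjoint equal cliques. If $\ell\le\frac12k\ln k$, then with probability $1-o(1)$ some clique contains no landmark, and $\|S-\tilde S\|=1$. On the other hand, $\mu_{>k}\to0$ as $t\to\infty$.

*Optimality of item 2.* Take $R=K$. We cancel $\chi$ at each landmark in $S_0$ by an eigenfunction of small norm. Let $\psi_x=\varphi_j/\varphi_j(a_j)$ if $x=a_j$, and let $\psi_x=0$ if $x\notin S_0$. Then $\psi_x(x)=\chi(x)$, and $\sum_x\pi(x)\psi_x=0$ by the pairing. Define
$$g=P\chi-\sum_{i=1}^\ell\psi_{x_i}\in\mathcal F.$$
Every $\psi_x$ is orthogonal to $P\chi$, so $\|g\|^2\ge(1-\delta)\pi(S_0)$. Moreover,
$$g(x_1)=-(P_\perp\chi)(x_1)-\sum_{i\ge2}\psi_{x_i}(x_1).$$
Given $x_1$, the terms of the last sum are independent and centred. Hence
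$$\mathbb E\,g(x_1)^2=\|P_\perp\chi\|^2+(\ell-1)\sum_x\pi(x)\|\psi_x\|^2\le\pi(S_0)\Big(\delta+\frac{C\ell}{\delta^2k^{1+\alpha}}\Big).$$
The same bound holds for every $x_i$, and $\lambda_{\min}(\Sigma)\le\frac1\ell\sum_ig(x_i)^2/\|g\|^2$. Recall that $1+\alpha=2-\gamma$. Fix an admissible $\delta\le\varepsilon^2/4$. If $\ell\le\delta^3k^{2-\gamma}/C$, then $\mathbb E\lambda_{\min}(\Sigma)\le2\delta/(1-\delta)\le\varepsilon^2$. So $\lambda_{\min}(\Sigma)\le\varepsilon$ with probability at least $1-\varepsilon$.

*Optimality of item 3.* Fix an admissible $\delta$, and put $R=c\delta\ell/\ln(1/\varepsilon)$ with $c$ from property 4. If $R<K$, then $\ell=O(k)$ and the preceding example applies. Otherwise, with probability at least $1-\varepsilon$, some landmark lies in the set of property 4. In that case $\|\Sigma\|\ge ckR^\alpha/\ell=\Omega(k/\ell^\gamma)$. This exceeds $2$ when $\ell$ is at most a small multiple of $k^{1/\gamma}$. □

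## A OMITTED DETAILS FROM SECTION 4

Notation introduced within a proof is local to that proof.

### A.1 Proof of Lemma 4.1

Write $H=MF+H_\perp$, where $M=\pi[HF^\top]$ and $H_\perp=P_\perp H$. By (1), $\|z^\top H_\perp\|^2\le(2/\Upsilon)\|z\|^2$. Hence $\|M^\top z\|\ge\sigma\|z\|$ for all $z$, and $\|M^{-1}\|\le1/\sigma$.

Put $s=(\ln r)/\lambda_{k+1}$ and, letting $e^{-sL}$ act on each coordinate, define
$$B_r=e^{s\Lambda}M^{-1}e^{-sL}H=F+Y_r,\qquad Y_r=e^{s\Lambda}M^{-1}e^{-sL}H_\perp.$$
The coordinates of $Y_r$ are orthogonal to $\mathcal F$, which is the first claim. We have $\|e^{s\Lambda}M^{-1}\|\le r^\theta/\sigma$, and $e^{-sL}$ has norm at most $1/r$ on $\mathcal F^\perp$. This gives the second claim. Finally, $e^{-sL}$ is a stochastic matrix, so $\|(e^{-sL}H)(x)\|\le\sqrt{2k}$ for every $x$. This gives the third. □

### A.2 Proof of Lemma 4.2

Let $X=F/\sqrt k$, $u(x)=\|X(x)\|$ and $q=1/\alpha-1>0$. Define
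$$\tau(r)=\pi[u^2\mathbf 1_{u>r}],\qquad T_r=\pi[FF^\top\mathbf 1_{u>r}],\qquad A=\sup_{r>0}r^q\sqrt{\tau(r)}.$$
The quantity $A$ is finite because $V$ is finite. The lemma is equivalent to $A\le C$, which we prove in four steps.

*1. A vector-valued Stroock–Varopoulos inequality.* Fix $s>0$, and define the odd functions
$$\phi(v)=v\min\{|v|,s\}^q,\qquad\psi(v)=\int_0^v\phi'(r)^2\,dr.$$
Our choice of $q$ gives $(q+1)^2/(2q+1)=1/(2\alpha-\alpha^2)=1/\theta$. Thus $\psi(v)=v^{2q+1}/\theta$ on $[0,s]$, and $\psi(v)=s^{2q+1}/\theta+s^{2q}(v-s)$ for $v>s$. It follows that
$$\phi(v)^2-\theta v\psi(v)=(1-\theta)s^{2q}\,v\,(v-s)_+\qquad(v\ge0).\tag{6}$$

Extend both functions radially to $\mathbb R^k$ by $\Phi(ve)=\phi(v)e$ and $\Psi(ve)=\psi(v)e$, where $e$ is a unit vector. We claim that for all $a,b\in\mathbb R^k$,
$$\|\Phi(a)-\Phi(b)\|^2\le(a-b)^\top(\Psi(a)-\Psi(b)).\tag{7}$$
For fixed $\|a\|$ and $\|b\|$, both sides are affine in the cosine of the angle between $a$ and $b$. So it suffices to check collinear $a,b$. There (7) reads $(\int_b^a\phi')^2\le(a-b)\int_b^a\phi'^2$, which is Cauchy–Schwarz.

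*2. Using the spectral gap.* Summing (7) over the edges and using $LX=\Lambda X$ gives
$$\mathcal E(\Phi(X),\Phi(X))\le\mathcal E(X,\Psi(X))=\pi[(\Lambda X)^\top\Psi(X)]\le\theta\lambda_{k+1}\,\pi[u\psi(u)].$$
Expanding each coordinate of $\Phi(X)$ in the eigenbasis gives
$$\mathcal E(\Phi(X),\Phi(X))\ge\lambda_{k+1}\Big(\pi[\phi(u)^2]-\|\pi[\Phi(X)F^\top]\|_F^2\Big).$$
We have $\pi[\Phi(X)F^\top]=k^{-1/2}\int_0^sqr^{q-1}T_r\,dr$ and $\pi[u(u-s)_+]\ge\tau(2s)/2$. Combining these facts with (6) yields
$$\frac\gamma{\sqrt2}\,s^q\sqrt{\tau(2s)}\le\int_0^sqr^{q-1}\frac{\|T_r\|_F}{\sqrt k}\,dr.\tag{8}$$

*3. Using the clusters.* Since $0\preceq T_r\preceq I$, we always have $\|T_r\|_F\le\sqrt k$. For $r\ge1$, write
$$T_r=\pi[\mathbf 1_{u>r}B_rF^\top]-\pi[Y_r(\mathbf 1_{u>r}F)^\top].$$
By Bessel's inequality and Lemma 4.1, the first term has squared Frobenius norm at most
$$\pi[\mathbf 1_{u>r}\|B_r\|^2]\le2\sigma^{-2}r^{2\theta}k\cdot\tau(r)/r^2.$$
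For any function $g$, we have $\|\pi[Y_rg]\|^2\le\|\pi[Y_rY_r^\top]\|\,\|g\|^2$. Summing over $g=\mathbf 1_{u>r}f_j$ for $j\le k$ bounds the squared Frobenius norm of the second term by $\sigma^{-2}r^{-2(1-\theta)}k\tau(r)$. Therefore
$$\|T_r\|_F/\sqrt k\le3\sigma^{-1}r^{-\gamma^2}\sqrt{\tau(r)}\le3\sigma^{-1}A\,r^{-q-\gamma^2}\qquad(r\ge1).$$

*4. Conclusion.* Split the integral in (8) at a point $r_0\ge1$, and take the supremum over $s$. This gives
$$\gamma\,2^{-q-1/2}A\le r_0^q+\frac{3q}{\sigma\gamma^2}\,r_0^{-\gamma^2}A.$$
Choose $r_0=r_0(\theta,\Upsilon)$ so that the coefficient of $A$ on the right is at most half of that on the left. Then $A\le C$. □

### A.3 Proof of Lemma 4.3

Let $y_0\in[k,\ell]$, and put $y_j=2^{-j}y_0$ and $p=(k/y_0)^{1/\alpha}$. Let $J$ be the largest index with $y_J\ge k$. Partition $V$ into
$$U_*=\{\|F\|^2>y_0\},\qquad U_j=\{y_{j+1}<\|F\|^2\le y_j\}\ \ (0\le j<J),\qquad U_J=\{\|F\|^2\le y_J\}.$$
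By Lemma 4.2, and by $y_J<2k$ for the last set,
$$\pi(U_j)\le C2^{j/\alpha}p\quad(0\le j\le J),\qquad\pi[\|F\|^2\mathbf 1_{U_*}]\le Cy_0p.$$

*First bound.* Take $y_0=k^{1+\alpha}$, so that $p=1/k$. For $Z_j=\mathbf 1_{U_j}BF^\top$ we have
$$\|Z_j(x)\|\le\sqrt{\kappa ky_j},\qquad\pi[Z_jZ_j^\top]\preceq2y_jI,\qquad\pi[Z_j^\top Z_j]\preceq\kappa kI,$$
$$\pi[\|Z_j\|_F^2]\le\kappa ky_j\,\pi(U_j)\le C2^{j/\alpha}y_j.$$
Since $k\le y_j\le\ell$, inequality (2) gives $\mathrm{dev}(Z_j)\le C(j+1)2^{-j/2}\sqrt{y_0/\ell}$. These bounds sum to at most $C\sqrt{y_0/\ell}$. For the remaining set, the variance in Frobenius norm gives
$$\mathrm{dev}(\mathbf 1_{U_*}BF^\top)^2\le\kappa k\,\pi[\|F\|^2\mathbf 1_{U_*}]/\ell\le Cy_0/\ell.$$
Finally, (2) with $y,d=O(\kappa k)$ gives $\mathrm{dev}(BB^\top)\le C\log(2k)\sqrt{k/\ell}\le C\sqrt{y_0/\ell}$.

*Second bound.* Take $y_0=k\ell^\alpha$, so that $p=1/\ell$ and $y_0/\ell=k/\ell^\gamma\le1$. For $Z_j=\mathbf 1_{U_j}FF^\top$ we have
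$$\|Z_j(x)\|\le y_j,\qquad\pi[Z_j^2]\preceq y_jI,\qquad\pi[\|Z_j\|_F^2]\le y_j^2\,\pi(U_j)\le C2^{j/\alpha}y_j.$$
As before, $\sum_j\mathrm{dev}(Z_j)\le C\sqrt{y_0/\ell}$. The triangle inequality gives $\mathrm{dev}(\mathbf 1_{U_*}FF^\top)\le2\pi[\|F\|^2\mathbf 1_{U_*}]\le Cy_0/\ell$. □

### A.4 Proof of Lemma 4.4

The error $e_i=z-z_i$ satisfies $e_i=e_{i-1}-\eta B(x_i)(F(x_i)^\top e_{i-1}+b(x_i))$. By (4), $\pi[BF^\top]=I$ and $\|\pi[Bb]\|=\|\pi[Yb]\|\le\sqrt\nu\|b\|$. Conditioning on $e_{i-1}=e$ and using $\eta^2\kappa k=\eta\nu$ gives
$$\mathbb E\|e_i\|^2\le(1-2\eta)\|e\|^2+2\eta\sqrt\nu\,\|e\|\|b\|+\eta\nu(\|e\|^2+\|b\|^2).$$
Since $2\sqrt\nu\|e\|\|b\|\le\|e\|^2/2+2\nu\|b\|^2$ and $\nu\le1/2$, the right side is at most $(1-\eta)\|e\|^2+3\eta\nu\|b\|^2$. Iterating from $e_0=z$ proves the lemma. □

### A.5 Proof of Lemma 4.5

We specify vertex masses $m(x)$ and the weights between distinct vertices. Adding self-loops makes $d(x)=Zm(x)$ for a common large number $Z$. Then $\pi$ is proportional to $m$, and $L=\hat L/Z$, where
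$$\hat Lf(x)=\frac1{m(x)}\sum_yw(x,y)(f(x)-f(y)).$$
The factor $Z$ cancels in the definition of $\mathcal G_k(\Upsilon,\theta)$. We therefore work with the eigenvalues $\hat\lambda_i$ of $\hat L$, and with ratios of cut weight to mass. We assume $k=K+1$. For even $k$, add an isolated vertex of mass $1$ as one more cluster, which adds one zero eigenvalue.

*1. The graph.* Let $N=\lceil\ln^2R\rceil$, $h=(\ln R)/(2N)$ and $\omega=e^h$, so that $\omega^{2N}=R$. Below, $o(1)$ terms vanish as $k\to\infty$, uniformly in $R\ge K$ and $\delta$. Put
$$m_i=\delta h\,\omega^{-2i},\qquad c_i=\frac{\delta h\,\omega^{2-2i}}{(\omega-1)^2}\qquad(i\ge1).$$

- The cluster $S_0$ has vertices $a_1,\dots,a_K$ of mass $1/K$. Every two of them are joined with weight $1/K^2$.
- For $j\in[K]$, the cluster $S_j$ is a path $v_{j,0},\dots,v_{j,N}$. The vertex $v_{j,0}$ has mass $1$. For $i\ge1$, the vertex $v_{j,i}$ has mass $m_i$ and is joined to $v_{j,i-1}$ with weight $c_i$.
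- Each $v_{j,N}$ is joined to $a_j$ with weight $\delta/R$.
- Each $v_{j,0}$ is joined to $v_{j',0}$ with a weight $\varrho\in[\theta/2,\theta/2+\delta]$, chosen in step 3.

Every cluster has mass in $[1,1+\delta/2]$, so the partition is almost balanced. The ratio of cut weight to mass is at most $\delta$ for $S_0$, and at most $\theta/2+2\delta\le1/\Upsilon$ for each $S_j$.

*2. We have $\hat\lambda_{k+1}\ge1$.* Consider functions $f$ with $\sum_jf(a_j)=0$ and $f(v_{j,0})=0$ for all $j$. They form a subspace of codimension $k$. The edges inside $S_0$ contribute exactly $\sum_jf(a_j)^2/K$ to the energy. On a path, put $g_i=\omega^{-i}f(v_{j,i})$. Since $g_0=0$, the triangle inequality in $\mathbb R^N$ shows that the path contributes
$$\frac{\delta h}{(\omega-1)^2}\sum_{i=1}^N(\omega g_i-g_{i-1})^2\ge\delta h\sum_{i=1}^Ng_i^2=\sum_{i=1}^Nm_if(v_{j,i})^2.$$
So the Rayleigh quotient is at least $1$ on this subspace, and $\hat\lambda_{k+1}\ge1$. Together with step 1, this proves the gap condition and property 1.

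*3. Eigenfunctions with eigenvalue $\theta$.* Define $\beta$ by $\sinh((1-\beta)h/2)=\gamma\sinh(h/2)$. Then $\beta=\alpha+O(h^2)$, and hence $R^\beta=(1+o(1))R^\alpha$. Direct substitution shows that $\omega^{\beta i}$ and $\omega^{(2-\beta)i}$ both solve
$$c_i(p_i-p_{i-1})+c_{i+1}(p_i-p_{i+1})=\theta m_ip_i.\tag{9}$$
Let $D_b=h(\omega^b-1)/(\omega-1)^2$, which equals $b+o(1)$ for $b\in[0,2]$. Set
$$\zeta=\frac{\delta K/R}{\delta K/R+1-\theta},\qquad\xi=\frac{D_\beta+1-\zeta}{D_{2-\beta}+1-\zeta},\qquad p_i=\omega^{\beta(i-N)}-\xi\,\omega^{(2-\beta)(i-N)}.$$
For large $k$ we have $\xi>0$ and $1-\xi\ge\gamma/2$. Thus
$$\tfrac\gamma2\,\omega^{\beta(i-N)}\le p_i\le\omega^{\beta(i-N)}\qquad(0\le i\le N).\tag{10}$$

Let $\varphi_j$ equal $p_i$ at $v_{j,i}$ and $\zeta p_N$ at $a_j$. Let it take the opposite values at $v_{j',i}$ and $a_{j'}$, and vanish elsewhere. We check $\hat L\varphi_j=\theta\varphi_j$ at each type of vertex.

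- At interior path vertices, the equation is (9).
- At $a_j$, since $\varphi_j$ sums to zero on $S_0$, it reads $\zeta+(\delta K/R)(\zeta-1)=\theta\zeta$. This is the definition of $\zeta$.
- At $v_{j,N}$, by (9), it reads $c_{N+1}(p_N-p_{N+1})=(\delta/R)(1-\zeta)p_N$. This is equivalent to $\xi D_{2-\beta}-D_\beta=(1-\zeta)(1-\xi)$, which is the definition of $\xi$.
- At $v_{j,0}$, it reads $2\varrho p_0+c_1(p_0-p_1)=\theta p_0$. We satisfy it by choosing
$$\varrho=\frac\theta2+\frac\delta2\cdot\frac{D_\beta-\xi R^{\beta-1}D_{2-\beta}}{1-\xi R^{\beta-1}}=\frac\theta2+\frac\delta2(\alpha+o(1)),$$
which lies in the required interval.

The vertices indexed by $j'$ follow by symmetry, and both sides vanish at all other vertices.

*4. We have $\hat\lambda_k\le\theta$.* The sets $S_0$ and $S_j\cup S_{j'}$ have ratio of cut weight to mass at most $\delta$. As in (1), their indicators span a space of dimension $K/2+1$ on which the Rayleigh quotient is at most $2\delta\le\theta$. This space is orthogonal to the $K/2$ independent eigenfunctions of step 3. Hence $\hat\lambda_k\le\theta$, and $G\in\mathcal G_k(\Upsilon,\theta)$. Since $\theta<1\le\hat\lambda_{k+1}$, every $\varphi_j$ lies in $\mathcal F$.

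*5. Properties 2–4.* The total mass lies in $[k,2k]$. By (10), and since $\zeta^2/K\le\delta/((1-\theta)R)$,
$$\|\varphi_j\|^2\le\frac2k\Big(R^{-\beta}+R^{-\beta}\sum_{i\ge1}\delta h\,\omega^{-2(1-\beta)i}+\frac{\zeta^2}K\Big)\le\frac C{kR^\alpha}.$$
The rest of property 2 holds by construction. If $R=K$, then $\varphi_j(a_j)=\zeta p_N\ge\delta\gamma/4$, which is property 3.

Finally, consider the vertices $x=v_{j,i}$ with $N-1/h\le i\le N$. Each path has at least $1/h$ of them, each of mass at least $\delta h/R$. So together they have measure at least $c\delta/R$. At each of them, (10) gives $\varphi_j(x)\ge\gamma/(2e)$. Cauchy–Schwarz then gives $\|F(x)\|^2\ge\varphi_j(x)^2/\|\varphi_j\|^2\ge ckR^\alpha$, which is property 4. □

**Remark A.1.** The hard graphs are weighted, but they need not be small or have uneven degrees. Split each vertex $x$ into $n_x$ twins, and divide each weight $w(x,y)$ equally among the $n_xn_y$ pairs of twins. This adds only the eigenvalue $1$ to $L$. For large $Z$, it therefore preserves $\lambda_1,\dots,\lambda_{k+1}$ and the law of $\Sigma$. Taking $n_x$ nearly proportional to $m(x)$ gives arbitrarily large examples with almost equal degrees.
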